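# Approximating the Least Core: An Elementary Proof of a Theorem of Schulz and Uhan

Claude

*Autonomous unpublished manuscript*

## Abstract

Schulz and Uhan showed that, in a supermodular cost cooperative game, a $\rho$-approximation algorithm for the most dissatisfied coalition under every efficient cost allocation yields a $\rho$-approximation of the least core value and an allocation in the $\rho$-approximate least core. We give a short proof of this theorem, with no loss in the factor $\rho$ and with polynomial running time in the bit model. The proof applies to every rational-valued game with a known polynomial bound on the encoding length of its values. It rests on one observation: each answer of the approximation algorithm either is already good enough, or separates the current allocation from the least core. An elementary potential argument shows that the second case cannot persist. We use no binary search, no lattice basis reduction, and no theorem about the ellipsoid method. The only auxiliary algorithms are Gaussian elimination and continued fractions. For completeness, we also derive the known factor 3 for supermodular costs.

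## 1 Introduction

Suppose that several agents use one congested facility and must divide its cost. However the cost is divided, some group may prefer to leave, and we would like to know how large an exit fee keeps everyone together. Formally, a *cooperative game* $(N,v)$ consists of agents $N=\{1,\dots,n\}$, with $n\ge2$, and a cost $v(S)$ for each *coalition* $S\subseteq N$, with $v(\emptyset)=0$. We call $S$ *proper* if $S\neq\emptyset,N$. For a cost allocation $x\in\mathbb R^N$, write $x(S)=\sum_{i\in S}x_i$. The allocation is *efficient* if $x(N)=v(N)$, and the *dissatisfaction* of $S$ is $e(x,S)=x(S)-v(S)$. The smallest sufficient fee is the *least core value*

$$
\text{[LC]}\qquad z^*=\min\{z:\ x(N)=v(N),\ \ e(x,S)\le z\text{ for all proper }S\}.
$$

The optimal allocations form the *least core* (Shapley and Shubik 1966; Maschler et al. 1979). For $\rho\ge1$, an efficient allocation belongs to the *$\rho$-approximate least core* if no proper coalition has dissatisfaction above $\rho z^*$.

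Schulz and Uhan (2009, 2013) studied *supermodular cost cooperative games*, in which $v$ is nonnegative and the marginal cost $v(S\cup\{i\})-v(S)$ is nondecreasing in $S\subseteq N\setminus\{i\}$. They proved that computing $z^*$ is strongly NP-hard for these games. Their main approximation theorem (2009, Theorem 3.6) turns a $\rho$-approximation algorithm for maximum dissatisfaction into one for the least core value and the least core. Their $(3+\epsilon)$-approximation algorithm is a consequence.

Their proof has three layers. The first is a finite-precision ellipsoid method with an approximate separation oracle. The second handles polytopes of low dimension by extracting equations from small ellipsoids, through a lemma of Grötschel et al. (1988) that rests on lattice basis reduction. The third is a binary search over the fee, followed by rounding and a case analysis to remove the error of the search.

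In this paper, we dispense with the third layer, since our algorithm never tries out a fee. We replace the first two layers by one loop in exact rational arithmetic, which we analyze from first principles.

Several of our ideas have precedents. Running the ellipsoid method with an approximate oracle is a familiar device; see Jansen (2003), Bachrach et al. (2009), and Hellerstein et al. (2017). Returning the best point queried is customary in cutting-plane methods for convex minimization (Nemirovski and Yudin 1983). Our update and its potential function come from the online Newton step of Hazan et al. (2007). Sakaue et al. (2025), Sakaue (2026), and Cai et al. (2026) used updates of this kind to learn a hidden vector from cuts, a problem studied by Gollapudi et al. (2021). Cai et al. also normalize each cut in the current metric, as the ellipsoid method does and as we do. Storing a matrix as a weighted sum of past cuts goes back to Burrell and Todd (1985).

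The closest earlier work on exact solutions is that of Dadush et al. (2026). They avoid basis reduction by turning inequalities returned by the oracle into equations, and continued fractions are their only number-theoretic tool. We reduce the dimension in the same spirit, but need neither dual certificates nor a separate cutting-plane solver. Our contribution is the way these ideas are combined, together with a choice of step length that keeps all numbers short without any analysis of rounding errors.

**Organization of this work.** In Section 2, we state the theorem and reduce it to a guessing problem. In Section 3, we solve that problem. In Section 4, we recover the constant-factor guarantee for supermodular costs.

## 2 Approximation by keeping the best query

We assume that $v$ is rational-valued and given by an oracle. We also assume that we know an integer $V\ge1$ bounding the absolute values of the numerators and denominators of all $v(S)$. Polynomial time means time polynomial in $n$, $\log V$, and the encoding length of any further input. This covers the setting in which Schulz and Uhan give their proof. There, $v$ is integer-valued, nonnegative and supermodular, hence nondecreasing, and we may take $V=\max\{1,v(N)\}$.

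Fix a rational $\rho\ge1$. A *$\rho$-approximation algorithm for maximum dissatisfaction* takes any rational efficient allocation $x$ and returns, in polynomial time, a proper coalition $S$ such that

$$
e(x,T)\le\rho\,e(x,S)\qquad\text{for all proper }T. \tag{2.1}
$$

**Theorem 2.1.** *Let $(N,v)$ be a cooperative game, encoded as above, that has a $\rho$-approximation algorithm for maximum dissatisfaction. Then we can compute in polynomial time*

*(a) a number $z$ with $z^*\le z\le\rho z^*$, and*

*(b) a cost allocation in the $\rho$-approximate least core of $(N,v)$.*

We derive the theorem from the following problem, in which costs play no role. All norms are Euclidean.

> **Guessing problem.** We are given $n\ge 2$, a rational $b$, and an integer $D\ge1$. A hidden vector $y\in\mathbb Q^N$ satisfies $y(N)=b$ and $\|y\|\le D$, and its entries have a common denominator at most $D$. We may *query* rational vectors $x$ with $x(N)=b$. Each query receives an arbitrary *reply* $S\subseteq N$, which is called a *cut* if $x(S)>y(S)$. The goal is to receive at least one reply that is not a cut.

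We are not told which replies are cuts, and we are not asked to find out.

**Proposition 2.2.** *There is a deterministic algorithm that, for every hidden vector and every sequence of replies, solves the guessing problem and halts in time polynomial in $n$ and $\log D$.*

We prove the proposition in Section 3.

*Proof of Theorem 2.1.* The program [LC] is feasible, and summing its singleton constraints bounds $z$ from below. These $n$ constraints and the equation are linearly independent, so [LC] has an optimal vertex $(y,z^*)$. This vertex solves a nonsingular system of $n+1$ equations with coefficients in $\{0,\pm1\}$, whose right-hand sides are values of $v$. By Cramer's rule, $|y_i|\le(n+1)!\,V$, and the $y_i$ have a common denominator at most $(n+1)!\,V^{n+1}$. Hence $y$ is a valid hidden vector for $b=v(N)$ and $D=(n+2)!\,V^{n+1}$.

Run the algorithm of Proposition 2.2, and let the $\rho$-approximation algorithm supply the replies. Among all pairs of a query and its reply, choose $(\bar x,\bar S)$ with the *smallest* dissatisfaction. Output $\bar x$ and $z=\rho\,e(\bar x,\bar S)$. This takes polynomial time.

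Some pair $(x,S)$ satisfies $x(S)\le y(S)$, and so

$$
e(\bar x,\bar S)\le e(x,S)\le e(y,S)\le z^*.
$$

Since $\bar x$ is efficient, the definition of $z^*$ and (2.1) give

$$
z^*\le\max_{T\text{ proper}}e(\bar x,T)\le\rho\,e(\bar x,\bar S)\le\rho z^*.
$$

This proves both (a) and (b). $\square$

One could also obtain Proposition 2.2 by simulating the algorithm of Grötschel et al. (1988, Theorem 6.4.1) on the polytope $\{y\}$. That would bring back the first two layers of the original proof, so we argue directly.

## 3 Solving the guessing problem

### 3.1 The algorithm

We use two classical facts (Schrijver 1986, Section 3.3 and Corollary 6.3a).

- Gaussian elimination solves rational systems of linear equations in polynomial time.
- Given a rational $\alpha$ and an integer $D\ge1$, at most one fraction $\beta$ with denominator at most $D$ satisfies $|\alpha-\beta|<1/(2D^2)$. The continued fraction method finds it in polynomial time, if it exists.

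The algorithm maintains an affine space $H$ that contains $y$. It moves inside $H$ until it knows one more sum $y(S)$ accurately enough to recover it exactly, and then adds this equation to $H$. Let $m$ be the least positive integer such that

$$
2^{m/4}>(17\,n\,m^3D^6)^n. \tag{3.1}
$$

Taking logarithms shows that $m=O(n\log(nD))$.

**Algorithm 3.1.**

*Input:* $n$, $b$, and $D$. Initially, $H=\{w\in\mathbb R^N:w(N)=b\}$.

1. *(Start a phase.)* Let $x$ be the point of $H$ nearest to the origin, let $L$ be the linear space parallel to $H$, and let $B=I/(mD^2)$.

2. *(Query.)* Query $x$ and receive $S$. Let $a$ be the orthogonal projection of the incidence vector of $S$ onto $L$. Set $g=ka$, where $k\in\{2^j:j\in\mathbb Z\}$ is chosen so that $\theta=g^\top B^{-1}g$ satisfies
$$
\frac1{4m}<\theta\le\frac1m .
$$

3. *(Update.)* If $k\le4D^2$, let $\eta=1+g^\top x-\lfloor g^\top x\rfloor\in[1,2)$. Replace $B$ and $x$ by
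$$
B'=B+gg^\top,\qquad x'=x-\eta\,(B')^{-1}g,
$$
and go to Step 2.

4. *(End the phase.)* Otherwise, find the fraction $\beta$ with denominator at most $D$ such that $|x(S)-\beta|<1/(2D^2)$. Replace $H$ by $\{w\in H:w(S)=\beta\}$, and go to Step 1.

The algorithm halts if an instruction cannot be carried out. We add a time limit in Section 3.3.

### 3.2 Key properties of a phase

**Lemma 3.2.** *Suppose a phase starts with $y\in H$. As long as all replies are cuts, the following statements hold.*

*(a) Step 2 is well defined, and $0<g^\top(x-y)\le2$.*

*(b) The phase reaches Step 4 within $m^2$ queries.*

*(c) Step 4 finds $\beta=y(S)$. The new space $H$ contains $y$ and has smaller dimension.*

*Proof.* The matrix $B$ is a positive multiple of $I$ plus terms $gg^\top$ with $g\in L$. So $B$ is positive definite and maps $L$ onto $L$, and $x$ stays in $H$. Since $x-y\in L$, a cut gives

$$
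a^\top(x-y)=x(S)-y(S)>0. \tag{3.2}
$$

Thus $a\ne0$. Doubling $k$ multiplies $\theta$ by 4, so the required $k$ exists, and $u=g^\top(x-y)$ is positive.

Consider the potential $\Phi=(x-y)^\top B(x-y)$. We show by induction that $\Phi\le4t/m$ and $u\le2$ at the $t$th query, for $t\le m^2$. At the first query, $\|x-y\|\le\|y\|\le D$, so $\Phi\le1/m$. Whenever $\Phi\le4t/m\le4m$, the Cauchy–Schwarz inequality gives $u^2\le\theta\Phi\le4$. If an update follows, the new potential is

$$
\begin{aligned}
\Phi'&=(x-y)^\top B'(x-y)-2\eta u+\eta^2g^\top(B')^{-1}g\\
&=\Phi+u(u-2\eta)+\eta^2g^\top(B')^{-1}g\\
&\le\Phi+4/m .
\end{aligned}
$$

Here we used $0<u\le2\le2\eta$, $\eta<2$, and $g^\top(B')^{-1}g\le\theta$, which holds because $B'\succeq B$. This completes the induction and proves (a) for the first $m^2$ queries.

Suppose that each of these queries leads to an update. The matrix $mD^2B$ starts as the identity, and an update multiplies its determinant by $1+\theta$. After $m^2$ updates,

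$$
\det(mD^2B)\ge\Bigl(1+\frac1{4m}\Bigr)^{m^2}\ge2^{m/4}.
$$

On the other hand, every update has $\|g\|^2\le k^2n\le16nD^4$. Hence every eigenvalue of $mD^2B$ is at most $1+mD^2\cdot m^2\cdot16nD^4\le17nm^3D^6$. This contradicts (3.1), so (b) holds, and with it all of (a).

In Step 4 we have $k>4D^2$, so (3.2) gives $0<x(S)-y(S)=u/k<1/(2D^2)$. As $y(S)$ has denominator at most $D$, it equals $\beta$. The new affine space contains $y$ but not the point $x\in H$, which proves (c). $\square$

### 3.3 Computational complexity

*Proof of Proposition 2.2.* Initially, $H$ contains $y$ and has dimension $n-1$. By Lemma 3.2, a reply that is not a cut must therefore arrive within $nm^2$ queries. We bound the work done until the first such reply. Call a quantity *short* if its encoding length is at most a polynomial in $n$ and $\log D$ that does not depend on the iteration.

The space $H$ is given by at most $n$ equations $w(S)=y(S)$. So the starting point of each phase and every vector $a$ are short. Since $B\succeq I/(mD^2)$, we have $1/(4m)<\theta\le k^2nmD^2$. In an update, $k$ is thus a power of two between $1/(2mD\sqrt n)$ and $4D^2$, and $g$ is short. Hence $B$, a sum of at most $m^2$ short matrices, is short.

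The step length $\eta$ was chosen so that

$$
B'x'=Bx+(g^\top x-\eta)\,g=Bx+\bigl(\lfloor g^\top x\rfloor-1\bigr)\,g .
$$

The coefficient of $g$ is an integer. It is short, because Lemma 3.2(a) gives $|g^\top x|\le|g^\top y|+2\le4\sqrt nD^3+2$. So $Bx$ is a sum of at most $m^2$ short vectors, and $x=B^{-1}(Bx)$ is short.

Every step therefore starts from short data and takes polynomial time. Consequently, there is a fixed polynomial $p$ such that the first reply that is not a cut arrives within time $p(n,\log D)$. We stop the algorithm when this time has elapsed. $\square$

The proof of Theorem 2.1 is now complete.

## 4 The special case of supermodular costs

Schulz and Uhan (2009) obtained the factor $3+\epsilon$ from a local search algorithm for submodular maximization, and later improved it to 3 (Schulz and Uhan 2013). To keep this consequence self-contained, we include the deterministic double greedy algorithm of Buchbinder et al. (2015), with their analysis.

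**Corollary 4.1.** *For a supermodular cost cooperative game encoded as in Section 2, we can compute in polynomial time a number $z$ with $z^*\le z\le3z^*$ and a cost allocation in the 3-approximate least core.*

*Proof.* By Theorem 2.1, it suffices to achieve (2.1) with $\rho=3$. Fix an efficient $x$ and let $f(S)=e(x,S)$. Then $f$ has nonincreasing marginal values, and $f(\emptyset)=f(N)=0$.

Start with $X=\emptyset$ and $Y=N$. For $i=1,\dots,n$, let

$$
\alpha=f(X\cup\{i\})-f(X),\qquad\beta=f(Y\setminus\{i\})-f(Y).
$$

Add $i$ to $X$ if $\alpha\ge\beta$, and remove $i$ from $Y$ otherwise. At the end, $X=Y$.

Fix $T\subseteq N$ and follow the set $O=(T\cup X)\cap Y$, which lies between $X$ and $Y$. In each step $\alpha+\beta\ge0$, and $f(X)+f(Y)$ rises by $\max\{\alpha,\beta\}\ge0$. Since marginal values are nonincreasing, $f(O)$ falls by at most $\beta$ if $O$ gains $i$, and by at most $\alpha$ if $O$ loses $i$. Thus $f(X)+f(Y)+f(O)$ never decreases. Comparing its first and last values gives $f(T)\le3f(X)$ for every $T$.

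If $X$ is proper, return it. Otherwise $f(X)=0$, so $f(T)\le0$ for all $T$. Supermodularity gives $\sum_if(\{i\})=v(N)-\sum_iv(\{i\})\ge0$. Some singleton therefore has dissatisfaction 0, and we return that singleton. $\square$

## 5 Conclusion

We gave an elementary proof that an approximation guarantee for maximum dissatisfaction carries over, unchanged, to the least core value and the least core. The algorithm treats every coalition it receives as a cut, and waits for this assumption to fail. It need not detect the failure, since the best query is at least as good as the one at which the failure occurs.

We chose the parameters for ease of verification, and the resulting bound of $O(n^3\log^2(nD))$ queries is not meant to compete with fast cutting-plane methods. It would be interesting to know whether an equally short argument gives a substantially better bound, and whether keeping the best query helps in approximating the nucleolus.
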